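# Preference-based Teaching of Disjoint Unions, One Object at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Kirkpatrick, Ries, Simon and Zilles showed that, in any dimension, disjoint unions of at most $k$ scaled and translated copies of a convex body have preference-based teaching dimension (PBTD) at most $3k$. This paper gives a simpler proof, by induction on $k$. A concept is split into one object and a remainder. Concepts are compared first by the position of the object, then by the remainder, and last by the size of the object. Each comparison costs one new example, and the objects inside the remainder are never examined. The same induction gives the known bounds for locally disjoint unions and for disjoint unions of boxes.

**Keywords:** preference-based teaching dimension, convex bodies, unions of concepts

## 1. Introduction

A teacher who can explain a single geometric object faces a new difficulty with a union of several: the learner is not told which examples belong to which object. In the classical model of teaching (Shinohara and Miyano, 1991; Goldman and Kearns, 1995), the examples must exclude every concept but the target, which is impossible with finitely many examples even for real intervals. In *preference-based teaching* (Gao et al., 2017b), concepts that the learner likes less than the target need not be excluded. Two examples then suffice for an interval, a ball or a box.

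Gao et al. (2017a, Theorem 7) proved that $3k$ examples suffice for a disjoint union of at most $k$ scaled and translated copies of a fixed convex body in $\mathbb{R}^d$. Their proof, the only one we know of, handles all the objects at once. It rotates the body to make a diameter vertical, sorts the objects' north poles into a *profile*, and defines one preference rule for different profiles and another for equal ones. The verification splits into the same two cases. When the profiles differ, it takes their longest common prefix and determines which objects of the rival concept can cover the next north pole.

This paper shows instead that *one more object costs three more examples*. We describe a concept by a triple $(x,R,s)$, where $x$ and $s$ are the position and size of its topmost object and $R$ is the remainder, and we order the triples lexicographically. Because $R$ stands between $x$ and $s$, the induction hypothesis assigns the examples to the remaining objects for us. Profiles, prefixes and the case distinction are no longer needed, and neither is the rotation. The verification consists of three implications, one for each new example.

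Several ingredients come from Gao et al. (2017a): the lexicographic order on points, the pattern of two positive examples and one nearby negative example per object, and the idea of comparing positions before sizes. Indeed, if the body is placed as in their proof, our recursion unrolls to a linear extension of their preference relation. Our contribution is the inductive argument, which uses only that the remainder is compact and can be taught with examples arbitrarily close to it.

Section 3 contains the proof, which relies on no earlier result about teaching. Section 4 recalls why linear growth in $k$ is necessary.

## 2. Preliminaries

A *concept class* is a family of subsets of $\mathbb{R}^d$, called *concepts*. A *sample* is a finite set of *examples*, each of which is either positive, $(p,1)$, or negative, $(p,0)$, for a point $p\in\mathbb{R}^d$. A set is *consistent* with a sample if it contains the points of all positive examples and of no negative example.

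**Definition 1 (Gao et al. (2017b))** *Let a class $\mathcal{L}$ carry a strict partial order, called the preference relation. A sample $T$* teaches *$L\in\mathcal{L}$ if $L$ is consistent with $T$ and is preferred over every other concept consistent with $T$. The number $\mathrm{PBTD}(\mathcal{L})$ is the least $m$ such that, under some preference relation, every concept is taught by a sample of size at most $m$.*

Our upper bounds use linear orders $\le$ in which *earlier concepts are preferred*. Thus $T$ teaches $L$ exactly when $L$ is the first concept consistent with $T$.

**Unions of Convex Bodies.** A *convex body* $C\subseteq\mathbb{R}^d$ is a compact convex set with non-empty interior. An *object* is a set $x+sC$ with $x\in\mathbb{R}^d$ and $s\ge 0$; in particular, singletons are objects. Let $\mathcal{D}_k$ be the class of unions of at most $k$ pairwise disjoint objects. This is the class $\mathcal{L}_k^C[\mathrm{disj}]$ of Gao et al. (2017a). We include the empty union, so $\mathcal{D}_0=\{\emptyset\}$.

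Points of $\mathbb{R}^d$ are compared lexicographically, starting from the last coordinate. Translations and positive scalings preserve this order. Every non-empty compact set $M$ has a largest point $\max M$, found by maximizing the coordinates one after another.

## 3. Upper Bounds on the PBTD of Disjoint Unions

Translating $C$ does not change $\mathcal{D}_k$, so we assume that $\max C=0$. Then $\max(x+sC)=x$. Fix a point $v\in C$ of largest Euclidean norm, and note that $v\neq0$. For all $s,t\ge0$,

$$
s\le t\quad\Longleftrightarrow\quad sC\subseteq tC\quad\Longleftrightarrow\quad sv\in tC. \tag{1}
$$

The first condition implies the second because $C$ is convex and contains $0$. The second implies the third because $v\in C$. The third gives $s\|v\|\le t\|v\|$, and hence the first.

To make the induction work, we keep the examples close to the target.

**Theorem 2** *Let $C$ be a convex body in $\mathbb{R}^d$ and let $k\ge0$. There is a linear order on $\mathcal{D}_k$ such that, for every $L\in\mathcal{D}_k$ and every open set $U\supseteq L$, some sample of at most $3k$ examples in $U$ teaches $L$. In particular, $\mathrm{PBTD}(\mathcal{D}_k)\le 3k$.*

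**Proof** The case $k=0$ is trivial. Let $k\ge1$, and suppose that $\mathcal{D}_{k-1}$ has been ordered as required.

*The order.* A non-empty $L\in\mathcal{D}_k$ splits as a disjoint union

$$
L=(x+sC)\cup R,\qquad x=\max L,\quad R\in\mathcal{D}_{k-1},
$$

where $x+sC$ is the object (that is, the connected component) containing $\max L$. The concept $L$ and the triple $(x,R,s)$ determine each other. Put $\emptyset$ first, so that the empty sample teaches it, and order the other concepts lexicographically by their triples $(x,R,s)$.

*The sample.* Let $L$ have the triple $(x,R,s)$, and let $U\supseteq L$ be open. The compact set $x+sC$ lies in the open set $U\setminus R$, and therefore so does $x+tC$ for some $t>s$. By induction, $R$ is taught in $\mathcal{D}_{k-1}$ by a sample $T_R$ of at most $3(k-1)$ examples in the open set $U\setminus(x+sC)$. Let

$$
T=T_R\cup\{(x,1),\ (x+tv,0),\ (x+sv,1)\}.
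$$

These at most $3k$ examples lie in $U$. The concept $L$ is consistent with $T_R$, because $L$ and $R$ agree outside $x+sC$. It contains $x$ and $x+sv$. It does not contain $x+tv$, by (1) and the choice of $t$. So $L$ is consistent with $T$.

*The verification.* Let $L'\in\mathcal{D}_k$ be consistent with $T$. It is non-empty, so it has a triple $(x',R',s')$.

1. Since $x\in L'$, we have $x\le x'$.
2. Suppose that $x'=x$. Since $x+tv\notin L'$, (1) gives $s'<t$, so $x+s'C\subseteq x+tC$ misses $R$. The positive examples of $T_R$ lie in $R\cap L'$, and hence in $R'$. Its negative examples lie outside $L'\supseteq R'$. Thus $R'$ is consistent with $T_R$, and $R\le R'$.
3. Suppose that $x'=x$ and $R'=R$. Then $x+sv\in L'\setminus R'=x+s'C$, so $s\le s'$ by (1).

Together these say that $(x,R,s)\le(x',R',s')$. Hence $T$ teaches $L$. ∎

**Remark 3** The more obvious order, by $(x,s,R)$, fails. Take $d=1$, $k=2$ and $L=C=[-1,0]$. Every sample consistent with $L$ is also consistent with $\{0\}\cup[-1,-\varepsilon]$ for small $\varepsilon>0$, and that concept would precede $L$. In our order it follows $L$, because its remainder is non-empty.

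**Remark 4** When $k=1$, both remainders are empty, so Step 2 and the negative example can be dropped. The induction therefore gives $3k-1$ for all $k\ge1$. Also, convexity can be weakened: the proof applies to every compact set with at least two points that is star-shaped about its largest point. Gao et al. (2017a, Remark 8) make a related observation.

The same three steps prove two further results of Gao et al. (2017a, Theorems 9 and 11). A convex body is *strictly convex* if the open segment between any two distinct points of it lies in its interior. In that case $x$ is the *north pole* of $x+sC$, its only point with largest last coordinate. A collection of objects is *locally disjoint* if none of them contains the north pole of another.

**Theorem 5** *For a strictly convex body, the class of unions of at most $k$ locally disjoint objects has PBTD at most $3k$.*

**Theorem 6** *For $k\ge1$, the class of unions of at most $k$ pairwise disjoint closed axis-aligned boxes in $\mathbb{R}^d$ has PBTD at most $k(d+2)-d$.*

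Appendices A and B give the necessary changes.

## 4. A Lower Bound on the PBTD of Disjoint Unions

The following bound and its argument are due to Gao et al. (2017a, Section 6). We include them so that the conclusion $\mathrm{PBTD}(\mathcal{D}_k)=\Theta(k)$ is proved here in full.

**Theorem 7** *For every convex body $C$ and every $k\ge1$, $\mathrm{PBTD}(\mathcal{D}_k)\ge k$.*

**Proof** Fix a preference relation and a set $X$ of $2k$ points. The $k$-element subsets of $X$ belong to $\mathcal{D}_k$. There are finitely many, so one of them, say $L$, is preferred over none of the others. A sample of fewer than $k$ examples omits some $p\in L$ and some $q\in X\setminus L$. If $L$ is consistent with it, then so is $(L\setminus\{p\})\cup\{q\}$. Hence the sample does not teach $L$. ∎

## 5. Summary

Placing the remainder between the position and the size of one object reduces the teaching of $k$ objects to the teaching of $k-1$. Table 1 lists the resulting bounds.

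| Unions of at most $k\ge1$ objects | Examples added per step | Bound |
|---|---|---|
| Disjoint copies of a convex body | $3$ | $k\le\mathrm{PBTD}\le 3k-1$ (Theorems 2 and 7, Remark 4) |
| Locally disjoint copies of a strictly convex body | $3$ | $\mathrm{PBTD}\le 3k$ (Theorem 5) |
| Disjoint boxes | $d+2$ | $\mathrm{PBTD}\le k(d+2)-d$ (Theorem 6) |

Table 1: The bounds proved in this paper. Apart from the saving of one example in the first row, they were first obtained by Gao et al. (2017a).

## Appendix A. Proof of Theorem 5

Locally disjoint intervals are disjoint, so Theorem 2 covers $d=1$. Let $d\ge2$ and $\max C=0$. Then $C$ has boundary points $v\ne0$ arbitrarily close to $0$, and (1) holds for each of them. Indeed, if $sv\in tC$ with $s>t$, then $t>0$ and $v$ lies strictly between the points $0$ and $(s/t)v$ of $C$. This would make $v$ an interior point.

We run the induction on locally disjoint collections, calling a collection consistent with a sample when its union is. The claim is that of Theorem 2, except that $U$ need only contain the north poles of the target.

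Put the empty collection first. Order the others by $(x,R,s)$, where $x+sC$ is the object with the largest north pole and $R$ is the collection of the remaining objects. Given a target $(x,R,s)$ and $U$, local disjointness lets us choose, in turn:

- a number $t>s$ such that $x+tC$ contains no north pole of $R$;
- by induction, a sample $T_R$ of at most $3(k-1)$ examples in $U\setminus(x+tC)$ that teaches $R$;
- a boundary point $v\neq0$ of $C$ such that $x+sv$ and $x+tv$ lie in $U\setminus\bigcup R$, which is an open neighborhood of $x$.

Define $T$ as in Theorem 2. The target is consistent with $T$ by these choices and (1). Let $(x',R',s')$ be any consistent collection. As before, $x\le x'$. If $x'=x$, then $s'<t$, so $x+s'C$ contains no example of $T_R$. Hence $R'$ is consistent with $T_R$, and $R\le R'$. If also $R'=R$, then $x+sv\notin\bigcup R'$, so $s\le s'$ by (1). This completes the induction.

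Finally, two collections with the same union are consistent with the same samples. By the claim, neither precedes the other, so they are equal. The order on collections is therefore an order on concepts. ∎

## Appendix B. Proof of Theorem 6

For $x\in\mathbb{R}^d$ and $s\in[0,\infty)^d$, let $B(x,s)=\prod_{i=1}^d[x_i-s_i,\,x_i]$. Every box has this form, and $\max B(x,s)=x$. We follow the proof of Theorem 2 with $B(x,s)$ in place of $x+sC$, comparing the vectors $s$ lexicographically.

Given a target $(x,R,s)$ and an open set $U$ containing it, choose a vector $t$ with $t_i>s_i$ for all $i$ and $B(x,t)\subseteq U\setminus R$. By induction, choose a sample $T_R$ in $U\setminus B(x,s)$ that teaches $R$. Add the positive examples $x$ and $x-s$, and the $d$ negative examples $x-t_ie_i$, where $e_i$ is the $i$-th unit vector. All these examples lie in $U$, and the target is consistent with them.

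Let $(x',R',s')$ be any consistent concept. Then $x\le x'$. If $x'=x$, the negative examples force $s_i'<t_i$ for all $i$. So $B(x,s')$ misses $R$, and $R\le R'$ as in Step 2. If also $R'=R$, then $x-s\in B(x,s')$. Thus $s_i\le s'_i$ for all $i$, and hence $s\le s'$.

For $k=1$ the negative examples are unnecessary, as in Remark 4. The total is at most $2+(k-1)(d+2)=k(d+2)-d$. ∎
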